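# Near-optimal *a priori* probabilistic bounds for robust counterpart optimization: independent parameters with known distributions and finite variances

Claude

*Autonomous unpublished manuscript*

## Abstract

An *a priori* bound converts the size of an uncertainty set into a guarantee on the probability of constraint violation. The general-purpose bounds for known distributions rely on moment generating functions, and the sets they prescribe can be too large by an arbitrary factor. We construct a bound that comes arbitrarily close to the best possible one. It applies to box, ellipsoidal and polyhedral sets and, for parameters in $[-1,1]$, to interval + ellipsoidal and interval + polyhedral sets. The $n$ parameters need only be independent and centered, with known distributions of finite variance. The bound loses a factor $1+\eta$ and an additive term $\epsilon_0$ in probability, together with a shift $\eta(\Delta+\sigma)$ in the set size $\Delta$, where $\sigma$ is the relevant standard deviation. For fixed $\eta$, it is computed in $n^4\,\mathrm{polylog}(n/\epsilon_0)$ operations. For log-concave distributions and violation probabilities at most $1/4$, it gives the smallest safe set size within a factor $1+\eta$. The dependence of the running time on $\eta$ is too large for practical use. For all of the sets except the box, we prove that it cannot be made polynomial, while keeping the polynomial dependence on $n$ and $\ln(1/\epsilon_0)$, unless P = NP.

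## 1. Introduction

A robust counterpart enforces a constraint for all parameter values in an uncertainty set. If a small probability of violation is acceptable, the set can be shrunk, and an *a priori* bound determines how far. Any slack in that bound removes acceptable solutions from the model.

Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) gave bounds for bounded symmetric parameters. Chen et al. (2007) accounted for asymmetry through forward and backward deviations, and Kang et al. (2013) used full moment generating functions. Guzman, Matthews and Floudas (2017) sharpened the latter approach for five uncertainty sets and extended it to asymmetric distributions. Their bounds, labeled (GMF6) to (GMF10′), require moment generating functions, and most also require an ordering, concavity or sign condition on them. Bertsimas et al. (2021) treated general convex sets under light-tail assumptions.

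Sharp constants are available for particular families. These include Gaussian comparisons for Rademacher sums (Bentkus and Dzindzalieta, 2015) and uniform sums (He et al., 2023), and Chebyshev inequalities over the log-concave class (Grechuk and Zabarankin, 2026). None of these results determines the best bound for a given list of distributions. That bound is the maximum of a tail probability over a norm ball of weights, which is a nonconvex problem in $n$ variables.

The closest work on this maximization is algorithmic. Daskalakis et al. (2014) gave an approximation scheme for Bernoulli variables with weights in a simplex, and De et al. (2016) treated Rademacher variables on the Euclidean sphere. Li and Deshpande (2011) and Li and Yuan (2013) optimized threshold probabilities for sums of nonnegative variables, allowing a small shift of the threshold. All of these schemes have an *additive* error in probability. To resolve a probability $\epsilon$, their error must be set below $\epsilon$, and their running time bounds are then superpolynomial in $1/\epsilon$.

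We obtain a *relative* error in time polynomial in $\ln(1/\epsilon)$, for arbitrary independent centered distributions of finite variance (Theorem 1). No other valid *a priori* bound can improve on the result by more than the chosen tolerances. The separation of small from large realizations, and the enumeration of rounded summaries, follow Bhalgat et al. (2011) and Li and Yuan (2013). Trimming of state lists goes back to Ibarra and Kim (1975). The new ingredient is a summary of bounded dimension that controls a tail probability in relative terms, however small that probability is.

Section 2 identifies the optimal bound. Section 3 presents the new bound and a hardness result, and Section 4 gives the algorithm behind the bound. Comparisons appear in Section 5 and conclusions in Section 6. Three lemmas are proved in Appendix A.

## 2. Background

### 2.1. Modeling considerations

We study a single constraint,

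$$
a^\top x+\sum_{j=1}^n \xi_j\hat a_jx_j\le b,
$$

and write $w_j=\hat a_jx_j$. The following assumption holds throughout.

**(A)** The variables $\xi_1,\dots,\xi_n$ are independent, with mean zero and finite variances $\sigma_j^2$, not all zero.

The distributions are *known* in the sense that the $\sigma_j$ are given and the probability of any interval can be evaluated. Each such evaluation counts as one operation, as does each arithmetic operation, comparison, rounding, exponential or logarithm.

### 2.2. Uncertainty sets

The robust counterpart for a set $U$ is $a^\top x+h_U(w)\le b$, where $h_U(w)=\max_{u\in U}w^\top u$. Each of the five sets has a size $\Delta>0$ and a dual exponent $q$.

| Set | Definition | $q$ |
|---|---|---|
| Box (B) | $\lVert u\rVert_\infty\le\Delta$ | $1$ |
| Ellipsoidal (E) | $\lVert u\rVert_2\le\Delta$ | $2$ |
| Polyhedral (P) | $\lVert u\rVert_1\le\Delta$ | $\infty$ |
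| Interval + ellipsoidal (IE) | $\lVert u\rVert_2\le\Delta,\ \lVert u\rVert_\infty\le1$ | $2$ |
| Interval + polyhedral (IP) | $\lVert u\rVert_1\le\Delta,\ \lVert u\rVert_\infty\le1$ | $\infty$ |

For IE and IP we always assume $|\xi_j|\le1$. Let $\sigma$ be the largest standard deviation of $w^\top\xi$ over $\|w\|_q\le1$. Thus $\sigma=\max_j\sigma_j$ for $q=1,2$, and $\sigma^2=\sum_j\sigma_j^2$ for $q=\infty$.

### 2.3. Probabilistic bounds

An *a priori* bound is *valid* if it bounds the violation probability for all data $a,\hat a,b$ and all robust feasible $x$. The smallest valid bound is $\sup_w\Pr\{w^\top\xi>h_U(w)\}$, which equals

$$
\epsilon^*(\Delta):=\sup_{\|w\|_q\le1}\Pr\{w^\top\xi>\Delta\}. \tag{1}
$$

For B, E and P this follows from $h_U(w)=\Delta\|w\|_q$. For IE and IP,

$$
h_U(w)=\min_z\{\|w-z\|_1+\Delta\|z\|_q\}\le\Delta\|w\|_q,
$$

which gives one inequality. For the other, $w^\top\xi>h_U(w)$ implies $z^\top\xi>\Delta\|z\|_q$ at a minimizing $z$.

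We use (1) to define $\epsilon^*$ on the whole real line. The smallest safe set size at level $\epsilon$ is

$$
\Delta^*(\epsilon)=\inf\{\Delta>0:\epsilon^*(\Delta)\le\epsilon\}.
$$

The bounds of Kang et al. (2013) and Guzman et al. (2017) all start from

$$
\Pr\{w^\top\xi>\Delta\}\le e^{-\theta\Delta}\prod_j\mathbf E\,e^{\theta w_j\xi_j},\qquad\theta>0. \tag{2}
$$

## 3. *A priori* bounds for known probability distributions

### 3.1. A near-optimal bound

**Theorem 1.** *Assume (A), and fix one of the five set types. Given $\Delta>0$ and $\eta,\epsilon_0\in(0,1)$, one can compute a number $B(\Delta)$ such that*

$$
\epsilon^*(\Delta)\ \le\ B(\Delta)\ \le\ (1+\eta)\,\epsilon^*\big(\Delta-\eta(\Delta+\sigma)\big)+\epsilon_0. \tag{3}
$$

*In particular, $B(\Delta)$ is a valid a priori bound. The computation takes at most $n^4(\ln(3n/\epsilon_0))^{C(\eta)}$ operations, where $C(\eta)$ depends only on $\eta$.*

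*Proof.* Divide $\xi$ by $\Delta+\sigma$. The threshold becomes $t=\Delta/(\Delta+\sigma)\in(0,1)$, and $\operatorname{Var}(w^\top\xi)\le1$ whenever $\|w\|_q\le1$. We keep this normalization in this proof, in Section 4 and in Appendix A. We also fix the constants

$$
\begin{gathered}
\alpha=\frac1{\lceil100/\eta\rceil},\qquad R=\frac1\alpha,\qquad
\gamma=\frac1{\lceil45\alpha^{-8}\exp(2\alpha^{-8})\rceil},\qquad K=\frac6{\alpha\gamma^2},\\
N=\frac n{\alpha^2},\qquad \epsilon_1=\frac{\epsilon_0}3,\qquad
\Theta=\alpha^{-4}+\alpha^{-1}\ln(1/\epsilon_1).
\end{gathered}
$$

Let $\mathcal W$ be the set of vectors $w$ with $\|w\|_q\le1$ whose entries are multiples of $1/N$. For $w\in\mathcal W$, obtain $X_j$ by clipping $w_j\xi_j$ to $[-R,R]$ and rounding toward zero to a multiple of $\alpha/n$. Put $S_w=\sum_jX_j$. Since $(y-R)_+\le y^2/(4R)$,

$$
|X_j|\le R,\qquad\sum_j\mathbf EX_j^2\le1,\qquad\sum_j|\mathbf EX_j|\le\frac1{4R}+\alpha\le1. \tag{4}
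$$

Proposition 1 in Section 4 supplies a short list $\mathcal L\subseteq\mathcal W$. Define

$$
b^*=\max_{\tilde w\in\mathcal L}\Pr\{S_{\tilde w}>t-8\alpha\},\qquad
B(\Delta)=\frac{b^*+2\epsilon_1}{1-7\alpha}. \tag{5}
$$

Take any $w$ with $\|w\|_q\le1$, and apply Lemma 1(i), Lemma 1(ii) and Proposition 1 in turn. The threshold decreases by $2\alpha$, $\alpha$ and $5\alpha$, and we obtain

$$
b^*\ge(1-7\alpha)\Pr\{w^\top\xi>t\}-2\epsilon_1.
$$

This proves the first inequality in (3). By Lemma 1(iii), $(1-\alpha)b^*\le\epsilon^*(t-9\alpha)$. Hence

$$
B(\Delta)\le\frac{\epsilon^*(t-9\alpha)}{1-8\alpha}+\epsilon_0,
$$

which gives the second inequality after undoing the normalization.

For fixed $\eta$, each $X_j$ takes $O(n)$ values and each partial sum takes $O(n^2)$ values. Each probability in (5) therefore costs $O(n^4)$ operations by convolution. Proposition 1 bounds the length of $\mathcal L$ and the cost of constructing it. $\square$

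**Corollary 1.1.** *Under the same assumptions, given $\epsilon,\eta\in(0,1)$, one can compute a set size $\hat\Delta$ with*

$$
\epsilon^*(\hat\Delta)\le\epsilon,\qquad
\hat\Delta\le(1+\eta)\,\Delta^*\big((1-\eta)\epsilon\big)+\eta\sigma.
$$

*This takes at most $n^4(\ln(3n/\epsilon))^{C'(\eta)}$ operations, where $C'(\eta)$ depends only on $\eta$.*

*Proof.* Let $\zeta=\eta/4$ and $\Delta'=\Delta^*((1-\eta)\epsilon)$. Apply Theorem 1, with accuracy $\zeta$ and $\epsilon_0=\zeta\epsilon$, at the sizes $\Delta_k=\sigma((1+\zeta)^k-1)$, $k\ge1$. Return the first size with $B(\Delta_k)\le\epsilon$.

If $(1-\zeta)(\Delta_k+\sigma)>\Delta'+\sigma$, then (3) gives

$$
B(\Delta_k)\le\big((1+\zeta)(1-\eta)+\zeta\big)\epsilon\le\epsilon.
$$

Consequently $\hat\Delta+\sigma\le\frac{1+\zeta}{1-\zeta}(\Delta'+\sigma)\le(1+\eta)(\Delta'+\sigma)$. Chebyshev's inequality gives $\Delta'\le\sigma/\sqrt{(1-\eta)\epsilon}$, so for fixed $\eta$ there are $O(\ln(2/\epsilon))$ calls. $\square$

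For log-concave densities, only the relative error in the size remains. This class includes the normal, Laplace, uniform, raised cosine and all triangular distributions.

**Corollary 1.2.** *If, in addition, each $\xi_j$ has a log-concave density and $\epsilon\le1/4$, then a size with $\epsilon^*(\hat\Delta)\le\epsilon$ and $\hat\Delta\le(1+\eta)\Delta^*(\epsilon)$ can be computed with an operation count of the same form.*

*Proof.* For $w\ne0$, the variable $w^\top\xi$ is centered and log-concave. Its tail function $\bar F$ is therefore log-concave, $\bar F(0)\ge1/e$, and its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Section 5).

If $\Delta>0$ and $\bar F(\Delta)\le\epsilon$, log-concavity gives $\bar F((1+u)\Delta)\le\epsilon(e/4)^u$ for $u>0$. For $\eta\le1/2$ it follows that

$$
\Delta^*((1-\eta)\epsilon)\le(1+6\eta)\Delta^*(\epsilon).
$$

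The density bound, in a direction attaining $\sigma$, gives $\Delta^*(\epsilon)\ge(1/e-1/4)\sigma\ge\sigma/9$. Corollary 1.1 thus returns $\hat\Delta\le(1+19\eta)\Delta^*(\epsilon)$. Replace $\eta$ by $\eta/19$. $\square$

### 3.2. Dependence on the accuracy

**Theorem 2.** *Fix one of the set types E, IE, P or IP. Unless P = NP, no algorithm achieves (3) in time polynomial in the input length, $1/\eta$ and $\ln(1/\epsilon_0)$. This holds even for finitely supported rational distributions on $[-1,1]$ satisfying (A).*

*Proof.* We reduce from the maximum cut problem for simple graphs, which is NP-hard (Garey et al., 1976). Take a graph with vertices $1,\dots,n$ and edges numbered $1,\dots,m$, where $m\ge1$. Put $M=6m+2$.

*Encoding the graph.* For edge $e$, assign the center $3e$ to one endpoint and the center $M+1-3e$ to the other. The centers are the distinct numbers $3,6,\dots,6m$. Two of them sum to $M+1$ exactly when they belong to the same edge.

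Write $\delta_c$ for a unit mass at $c$, and let $d_c=\delta_{c-1}-2\delta_c+\delta_{c+1}$. Let $D_j$ be the sum of $d_c$ over the centers of vertex $j$, and let $u$ be counting measure on $\{1,\dots,M\}$. The measures $\nu_j^\pm=2u\pm D_j$ are nonnegative. They have mass $2M$ and equal first moments.

Consider the bilinear form $Q(\mu,\nu)=(\mu*\nu)([M+2,\infty))$. Since $Q(u,\delta_y)=y-1$ for $1\le y\le M$, we have $Q(u,D_j)=0$ and $Q(2u,2u)=2M(M-1)$. The measure $d_c*d_{c'}$ has masses $1,-4,6,-4,1$ centered at $c+c'$, which is a multiple of 3. Hence $Q(d_c,d_{c'})$ is $-3$ if $c+c'=M+1$, and is $0$ otherwise. For every sign vector $s$,

$$
\sum_{i<j}Q(\nu_i^{s_i},\nu_j^{s_j})=A+6\operatorname{cut}(s),\qquad A=n(n-1)M(M-1)-3m.
$$

Let $p=(2Mn)^{-3}$. Take independent variables $\zeta_j^\pm$ that equal $k\in\{1,\dots,M\}$ with probability $p\nu_j^\pm(k)$, and equal $0$ otherwise. Put

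$$
F(s)=\Pr\Big\{\sum_j\zeta_j^{s_j}\ge M+2\Big\},\qquad\kappa=p^2(1-2Mp)^{n-2}\ge p^2/2.
$$

This event requires at least two nonzero terms. Three or more occur with probability at most $(2Mnp)^3/6=p^2/6$. Therefore

$$
A+6\operatorname{cut}(s)\le F(s)/\kappa\le A+6\operatorname{cut}(s)+1. \tag{6}
$$

*The uncertain parameters.* Let $\tau=1/(4nM^2)$, let $r_j$ be further independent fair signs, and set

$$
\xi_j=r_j\big(1-\tau M+\tau\zeta_j^{r_j}\big).
$$

These variables satisfy (A) and lie in $[-1,1]$. For $y\in[M+\frac54,M+\frac32]$, let $T=n(1-\tau M)+\tau y$. Take $\Delta=T$ if $q=\infty$, and $\Delta=T/\sqrt n$ if $q=2$. We claim that

$$
\epsilon^*(\Delta)=2^{-n}\max_sF(s). \tag{7}
$$

The weights $s$ and $s/\sqrt n$, respectively, prove the lower bound.

Conversely, suppose that $\|w\|_q\le1$ and $w^\top\xi>\Delta$. Since $T>n-\frac12>\sqrt{n(n-1)}$, every product $w_j\xi_j$ must be positive. Thus $r=\operatorname{sgn}w$. The numbers $|\xi_j|$ lie in a subinterval of $[\frac12,1]$ of length $\tau M$, so

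$$
\sqrt n\,\|\xi\|_2\le\|\xi\|_1+n(\tau M)^2/4=\|\xi\|_1+\tau/16.
$$

For both values of $q$ we obtain $\|\xi\|_1>T-\tau/4$. The integer $\sum_j\zeta_j^{r_j}$ then exceeds $M+1$, which proves (7).

*Recovering the cut.* Apply the supposed algorithm with $y=M+\frac32$, $\eta=\tau/(8n)$ and $\epsilon_0=2^{-n}\kappa$. The shift in (3) lowers $T$ by at most $2n\eta=\tau/4$, so (7) applies on both sides of (3). Let $c^*$ be the maximum cut. As $A+6c^*+1\le n^2M^2$, relations (3), (6) and (7) give

$$
A+6c^*\le2^nB(\Delta)/\kappa\le A+6c^*+3.
$$

This determines $c^*$. The input length, $1/\eta$ and $\ln(1/\epsilon_0)$ are all polynomial in the size of the graph. $\square$

## 4. Implementation

It remains to construct the list $\mathcal L$. We attach a summary of bounded dimension to each block of weights, and retain one block for each rounded summary.

### 4.1. Signatures

For a bounded random variable $W$, define

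$$
c_W(\theta)=\theta^{-1}\ln\mathbf Ee^{\theta W}\quad(\theta>0),\qquad c_W(0)=\mathbf EW.
$$

This function is nondecreasing in $\theta$ and additive over independent summands.

Call $X_j$ *large* if $|X_j|>\gamma$. Let the $Y_j$ be independent, with $Y_j$ distributed as $X_j$ conditioned on $|X_j|\le\gamma$. If that event has probability zero, take $Y_j=0$. Then $\mathbf EY_j^2\le\mathbf EX_j^2$. Put

$$
g_j(\theta)=c_{Y_j}(\theta)-\mathbf EY_j\in[0,2\gamma].
$$

Let $L=4K/\alpha$, and let $\mathcal T$ consist of the multiples of $\alpha/(16K)$ in $[0,\Theta]$. Given *nodes* $\theta_1,\dots,\theta_L\in\mathcal T$, the *profile* of index $j$ is

$$
\pi_j=\big(\operatorname{Var}Y_j,\ (\mathbf EY_j)_+,\ (\mathbf EY_j)_-,\ g_j(\theta_1),\dots,g_j(\theta_L)\big)\in[0,1]^{L+3}.
$$

With $h=\gamma/(2K)$, the *class* of a block $G\subseteq\{1,\dots,n\}$ is the random integer vector

$$
Z_G=\sum_{j\in G:\ X_j\text{ large}}\big(1,\ \lfloor X_j/h\rfloor,\ \lfloor\pi_j/h\rfloor\big).
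$$

It records the number of large summands, their approximate sum, and the approximate profile that they remove from the sum of the small ones.

Let $\mathcal Z$ consist of the vectors in $\mathbb Z^{L+5}$ whose first entry lies in $\{0,\dots,K\}$ and whose other entries have absolute value at most $KR/h$. This set depends only on $\eta$. It contains every class with at most $K$ large summands. Write $A_G(z)=\Pr\{Z_G=z\}$.

The *signature* of the weights on $G$ is

$$
\Big(\sum_{j\in G}\pi_j,\quad(A_G(z))_{z\in\mathcal Z},\quad1-A_G(0)\Big).
$$

Its entries lie in $[0,n]$. The signature of a disjoint union is obtained from those of its parts by addition and convolution. Set

$$
H=\lceil\log_2n\rceil+1,\qquad\rho=\frac\gamma{6KH},\qquad\beta=\frac{\epsilon_1}{nH|\mathcal Z|}.
$$

Two weight vectors on $G$ are *equivalent* if the integers $\lfloor\log_{1+\rho}(1+a/\beta)\rfloor$ agree for every signature entry $a$. Corresponding entries then satisfy

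$$
|\tilde a-a|\le\rho(a+\beta). \tag{8}
$$

### 4.2. Construction of the list

For $l=1,\dots,H$, the blocks of level $l$ are consecutive runs of $2^{l-1}$ indices, with the last run possibly shorter.

**Algorithm 1.** For each tuple of nodes in $\mathcal T^L$:

1. On each block of level 1, form the weights $k/N$ with $|k|\le N$. Keep one of smallest $q$-norm from each equivalence class.
2. For $l=2,\dots,H$, form on each block of level $l$ all concatenations of the vectors kept for its sub-blocks of level $l-1$. Keep one of smallest $q$-norm from each equivalence class.
3. Add to $\mathcal L$ the vectors kept at level $H$ whose $q$-norm is at most 1.

**Proposition 1.** *For every $w\in\mathcal W$ there is $\tilde w\in\mathcal L$ such that, for all $s\le1$,*

$$
\Pr\{S_{\tilde w}>s-5\alpha\}\ge(1-5\alpha)\Pr\{S_w>s\}-2\epsilon_1.
$$

*Moreover, $|\mathcal L|\le(\ln(3n/\epsilon_0))^C$, and Algorithm 1 takes at most $n^3(\ln(3n/\epsilon_0))^C$ operations, where $C$ depends only on $\eta$.*

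*Proof.* Fix $\eta$. The grid $\mathcal T$ has $O(\ln(3/\epsilon_0))$ points, and each rounded signature entry has $O(\ln^2(3n/\epsilon_0))$ possible values. The numbers of nodes and of signature entries are constants. Thus both the number of node tuples and the length of each retained list are polylogarithmic. For each tuple, level 1 involves $O(n^2)$ variables with $O(n)$ values each, and there are $O(n)$ later blocks. This proves the size and cost estimates.

Now fix $w\in\mathcal W$.

*Step 1: choice of nodes.* Let $g=\sum_jg_j$. By Lemma 3(i), $0\le g'\le1+2g$. Starting from a point where $g\le K$, it therefore increases by at most $\alpha/4$ over one grid step.

Put $\theta_0=0$. For $1\le\ell\le L$, let $\theta_\ell$ be the first grid point at which $g\ge\ell\alpha/4$, or $0$ if there is none. Then $g(\theta_\ell)\le K+\alpha/4$.

Let $W=\sum_{j\notin I}Y_j$, where $|I|\le K$. We claim that for every $\theta\in[0,\Theta]$ there is $\ell\in\{0,\dots,L\}$ with $\theta_\ell\le\theta$ and

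$$
c_W(\theta_\ell)\ge\min\{c_W(\theta),\ \mathbf EW+R\}-\alpha/2. \tag{9}
$$

Let $\bar\theta$ be the last grid point not exceeding $\theta$, and take the largest $\ell\le L$ with $g(\bar\theta)\ge\ell\alpha/4$. If $\ell<L$, then $g(\theta)-g(\theta_\ell)\le\alpha/2$. Every $g_j$ is nondecreasing, so the same bound holds for the sum over $j\notin I$. If $\ell=L$, then $c_W(\theta_L)-\mathbf EW\ge K-2\gamma K\ge R$. This proves (9).

Splitting $\mathbf EX_j$ according to whether $X_j$ is large gives

$$
|\mathbf EY_j|\le|\mathbf EX_j|+2\,\mathbf EX_j^2/\gamma.
$$

Together with (4) and the bound on $g(\theta_\ell)$, this shows that every entry of $\sum_j\pi_j$ is at most $2K$.

*Step 2: the effect of trimming.* Run the algorithm with these nodes. Starting from $w$, successively for $l=1,\dots,H$, replace the weights on every block of level $l$ by the equivalent vector that was kept. Such a vector exists because the current block was among the candidates formed at that level. No replacement increases the norm. All intermediate vectors therefore lie in $\mathcal W$ and satisfy (4), and the final vector $\tilde w$ lies in $\mathcal L$. Tildes will denote quantities associated with $\tilde w$.

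By (8), one level changes an entry $\Pi$ of the total profile by at most $\rho(\Pi+1)$. By induction over the levels this is at most $3K\rho$. Hence

$$
\Big\|\sum_j\tilde\pi_j-\sum_j\pi_j\Big\|_\infty\le\gamma/2. \tag{10}
$$

Next consider the class probabilities at one level. For $z\ne0$, apply (8) to $A_G(z)$. For $z=0$, apply it to both $A_G(0)$ and $1-A_G(0)$, and use $\min\{a,1-a\}\le2a(1-a)$. The new probabilities are at least $(1-\rho_G(z))A_G(z)-\beta$, where

$$
\rho_G(z)=\rho\quad(z\ne0),\qquad\rho_G(0)=2\rho\,(1-A_G(0)).
$$

The distribution $A$ of the class of all $n$ indices is the convolution of the $A_G$. In each nonzero term of this convolution at $z\in\mathcal Z$, at most $K$ blocks have a nonzero class. Also, $\sum_G(1-A_G(0))\le\gamma^{-2}$ by (4). The factors $1-\rho_G$ in that term therefore have product at least $1-2K\rho$.

Subtracting $\beta$ and taking positive parts removes mass at most $|\mathcal Z|\beta$ from each block. All the measures have mass at most one, so this removes at most $n|\mathcal Z|\beta$ from their convolution. After $H$ levels,

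$$
\tilde A(z)\ge(1-\alpha)A(z)-\epsilon_1/|\mathcal Z|\qquad(z\in\mathcal Z). \tag{11}
$$

*Step 3: comparison within a class.* A *pattern* specifies the set $I$ of large summands and their values. We consider only patterns of positive probability. Given a pattern, $S_w$ has the law of $\sum_{j\in I}X_j+W$, where $W=\sum_{j\notin I}Y_j$. Call the pattern *good* if

$$
|I|\le K\quad\text{and}\quad\sum_{j\in I}X_j+\mathbf EW\ge1-R. \tag{12}
$$

Take a good pattern for $w$ and any pattern for $\tilde w$ with the same class. The sums of their large values differ by at most $Kh=\gamma/2$. So do the sums of the profiles over their large indices, entry by entry. By (10), the summed profiles of $W$ and $\tilde W$ differ by at most $\gamma$ in each entry.

Thus the variances of $W$ and $\tilde W$ differ by at most $\gamma$, and $|c_{\tilde W}(\theta_\ell)-c_W(\theta_\ell)|\le3\gamma\le\alpha/2$ for every $\ell$. By (9) and the monotonicity of $c_{\tilde W}$,

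$$
c_{\tilde W}(\theta)\ge\min\{c_W(\theta),\ \mathbf EW+R\}-\alpha\qquad(0\le\theta\le\Theta).
$$

By (12), the number $x=s-\sum_{j\in I}X_j$ is at most $\mathbf EW+R$. Lemma 3(ii) therefore applies.

Let $b_z$ be the largest conditional probability of $\{S_w>s\}$ over good patterns of class $z$, with $b_z=0$ if there is none. We have shown that every pattern for $\tilde w$ of class $z\in\mathcal Z$ gives the event $\{S_{\tilde w}>s-5\alpha\}$ conditional probability at least $(1-\alpha)b_z-\epsilon_1$. Averaging and using (11),

$$
\Pr\{S_{\tilde w}>s-5\alpha\}\ge(1-\alpha)^2\sum_{z\in\mathcal Z}A(z)b_z-2\epsilon_1.
$$

By Lemma 2, the sum is at least $(1-3\alpha)\Pr\{S_w>s\}$. $\square$

**Remark 1.** For finitely supported rational distributions and rational input parameters, the method also takes polynomial time in the bit model for fixed $\eta$. All the probabilities have polynomial bit length. Replace $\sigma$ by a rational number in $[\sigma,2\sigma]$, halve $\eta$, round $\Theta$ upward, and approximate each $g_j(\theta_\ell)$ within $\gamma/n$ by a rational number in $[0,1]$. The error $3\gamma$ in Step 3 becomes $5\gamma$, which is still at most $\alpha/2$.

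## 5. Comparisons of *a priori* bounds

Every valid bound is at least $\epsilon^*$. The right side of (3) therefore compares the new bound with all other *a priori* bounds at once. The following cases illustrate what is lost by starting from (2).

### 5.1. Normal parameters

For standard normal parameters and an ellipsoidal set, (2) requires $\Delta\ge\sqrt{2\ln(1/\epsilon)}$. This is $2.146$ at $\epsilon=0.1$ and $3.035$ at $\epsilon=0.01$, while the optimal sizes are $1.282$ and $2.326$. Here rotational invariance gives the optimum directly. Corollary 1.2 recovers the optimum within a factor $1+\eta$ for every list of independent centered log-concave distributions, when $\epsilon\le1/4$.

### 5.2. Rare large deviations

Fix $n$ and let $\epsilon\le1/(4n)$. Let each $\xi_j$ take each of the values $\pm1$ with probability $\epsilon^2$, and otherwise take the values $\pm\epsilon$ with equal probability. For $0<\Delta\le1$,

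$$
e^{-\theta\Delta}\,\mathbf Ee^{\theta\xi_1}\ge e^{-\theta\Delta}\max\{1,\epsilon^2e^\theta\}\ge\epsilon^{2\Delta}.
$$

Every *a priori* bound derived from (2) thus needs $\Delta\ge1/2$ to certify the level $\epsilon$.

On the other hand, some $|\xi_j|$ equals 1 with probability at most $\epsilon/2$. Hence $\Delta^*(\epsilon/2)\le n\epsilon$, and also $\sigma\le2n\epsilon$. Corollary 1.1 with $\eta=1/2$ returns $\hat\Delta\le3n\epsilon$. For each of the five sets, the ratio of the two sizes is unbounded as $\epsilon\to0$, although the parameters are bounded, symmetric and identically distributed.

### 5.3. Skewed and heavy-tailed parameters

The ellipsoidal bound (GMF10′) of Guzman et al. (2017) selects a sign $g$ such that the cumulant generating function satisfies $\Lambda(g\theta)\ge\Lambda(-g\theta)$ for $\theta\ge0$. It then requires $\Lambda(g\sqrt\theta)$ to be concave. With this sign,

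$$
\Lambda(g\sqrt\theta)=\tfrac12\sigma_j^2\theta+\tfrac16|\mathbf E\xi_j^3|\,\theta^{3/2}+O(\theta^2),
$$

so the requirement fails whenever the third moment is nonzero. For centered lognormal parameters, (2) gives no nontrivial *a priori* bound at all. Theorem 1 covers both cases.

## 6. Conclusion

For independent centered parameters with known distributions of finite variance, the optimal *a priori* bound can be approximated to any fixed accuracy in the sense of (3). The cost is polynomial in the number of parameters and in the logarithm of the inverse probability level. Symmetry, moment generating functions and auxiliary shape conditions are unnecessary.

The bound is defined by an algorithm and has no closed form. Our constants give an exponent $C(\eta)$ that is doubly exponential in a power of $1/\eta$, so the result is a theoretical one. Theorem 2 excludes a fully polynomial scheme for four of the five sets unless P = NP. We do not settle that question for the box set or for log-concave distributions.

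## Appendix A. Lemmas for Sections 3 and 4

We use the normalization and constants from the proof of Theorem 1. We also use Harris's inequality (Harris, 1960; Esary et al., 1967): for independent real random variables, two coordinatewise increasing events $E,F$ satisfy $\Pr(E\cap F)\ge\Pr(E)\Pr(F)$. The inequality is reversed if one event is increasing and the other is decreasing.

**Lemma 1.**

*(i) If $\|w\|_q\le1$, then some $\hat w\in\mathcal W$ satisfies $\Pr\{\hat w^\top\xi>t-2\alpha\}\ge(1-\alpha)\Pr\{w^\top\xi>t\}$.*

*(ii) For $w\in\mathcal W$ and $s\le1$, $\Pr\{S_w>s-\alpha\}\ge(1-\alpha)\Pr\{w^\top\xi>s\}$.*

*(iii) For $w\in\mathcal W$ and every $s$, $\Pr\{w^\top\xi>s-\alpha\}\ge(1-\alpha)\Pr\{S_w>s\}$.*

*Proof.* (i) Round each entry of $(1-\alpha^2)w$ away from zero to a multiple of $1/N$. The result is $\hat w=(1-\alpha^2)w+r$, where $r_jw_j\ge0$, $r_j=0$ if $w_j=0$, and $\|r\|_1\le\alpha^2$. Thus $\hat w\in\mathcal W$.

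Since $\mathbf E|\xi_j|\le1$, Markov's inequality gives $\Pr\{\sum_j(r_j\xi_j)_-\le\alpha\}\ge1-\alpha$. This event and $\{w^\top\xi>t\}$ are increasing in the variables $\operatorname{sgn}(w_j)\xi_j$. Together they imply $\hat w^\top\xi>t-2\alpha$, so Harris's inequality proves (i).

For the other parts, put $V_j=w_j\xi_j$, and let $\hat S$ be the sum of the $V_j$ after clipping but before rounding. Then $|S_w-\hat S|\le\alpha$.

(ii) The sum $T=\sum_j\min\{V_j,R/2\}$ has mean at least $-1/(2R)$ and variance at most 1. By Chebyshev's inequality, the increasing event $\{T>1-R/2\}$ has probability at least $1-(R/2-2)^{-2}\ge1-\alpha$.

Suppose that this event occurs and that $\sum_jV_j>s$. If no $V_j$ exceeds $R$, then $\hat S\ge\sum_jV_j>s$. Otherwise $\hat S\ge T+R/2>1\ge s$. Harris's inequality gives (ii).

(iii) The increasing event $\{\min_jV_j\ge-R\}$ has probability at least $1-R^{-2}$, and it implies $w^\top\xi\ge\hat S$. Intersect it with $\{\hat S>s-\alpha\}$ and apply Harris's inequality. $\square$

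The next lemma shows that conditioning on a violation, however rare, seldom produces many large summands.

**Lemma 2.** *For $w\in\mathcal W$ and $s\le1$, the probability that $S_w>s$ and the pattern satisfies (12) is at least $(1-3\alpha)\Pr\{S_w>s\}$.*

*Proof.* Write $P=\Pr\{S_w>s\}$ and $k=K/3=2/(\alpha\gamma^2)$. Let $N_+$ and $N_-$ count the summands above $\gamma$ and below $-\gamma$. By (4), $\mathbf EN_\pm\le\gamma^{-2}$, so $\Pr\{N_\pm\ge k\}\le\alpha/2$. Since $\{N_-\ge k\}$ is decreasing,

$$
\Pr\{S_w>s,\ N_-\ge k\}\le\alpha P/2.
$$

The sum $T=\sum_j\min\{X_j,\gamma/2\}$ has mean at least $-1-1/(2\gamma)$ and variance at most 1. Hence $\Pr\{T\ge-1/\gamma\}\ge1/2$. If this event occurs and $N_+\ge k$, then $S_w\ge T+\gamma k/2>1$. Both events are increasing, so $\Pr\{N_+\ge k\}\le2P$.

Reveal the summands in order until $k$ of them have exceeded $\gamma$. The remaining summands are independent of those revealed. Therefore

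$$
\Pr\{N_+\ge2k\}\le\Pr\{N_+\ge k\}^2\le\alpha P.
$$

Finally, the quantity $\sum_{j\in I}X_j+\mathbf EW$ in (12) equals $\sum_j\phi_j(X_j)$, where $\phi_j(x)=x$ for $|x|>\gamma$ and $\phi_j(x)=\mathbf EY_j$ otherwise. Each $\phi_j$ is nondecreasing. The sum is the conditional mean of $S_w$ given the pattern, so it has mean at least $-1$ and variance at most 1. The decreasing event that it falls below $1-R$ has probability at most $(R-2)^{-2}\le\alpha$. Its intersection with $\{S_w>s\}$ thus has probability at most $\alpha P$.

Outside these three exceptional events, the pattern is good. $\square$

The last lemma combines Cramér's change of measure with Lindeberg's replacement method.

**Lemma 3.** *Let each of $W$ and $\tilde W$ be a finite sum of independent variables with values in $[-\gamma,\gamma]$, and let both have variance at most 1.*

*(i) The function $g=c_W-\mathbf EW$ satisfies $0\le g'\le1+2g$ on $(0,\infty)$.*

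*(ii) Suppose that $|\operatorname{Var}W-\operatorname{Var}\tilde W|\le\gamma$ and*

$$
c_{\tilde W}(\theta)\ge\min\{c_W(\theta),\ \mathbf EW+R\}-\alpha\qquad(0\le\theta\le\Theta). \tag{A.1}
$$

*Then, for every $x\le\mathbf EW+R$,*

$$
\Pr\{\tilde W>x-4\alpha\}\ge(1-\alpha)\Pr\{W>x\}-\epsilon_1.
$$

*Proof.* Let $\Lambda$ be the cumulant generating function of either sum. After exponential tilting with parameter $\theta>0$, the summands remain independent, and the sum has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)$. We first show that

$$
\Lambda''(\theta)\le e^{2\gamma\theta},\qquad
\Lambda''(\theta)\le(2\gamma+1/\theta)\big(\Lambda'(\theta)-\Lambda'(0)\big). \tag{A.2}
$$

The first bound holds because the tilted law of each summand has density at most $e^{2\gamma\theta}$ with respect to its original law. For the second, the inequality $u/(1-e^{-u})\le1+u_+$ gives

$$
y^2e^{\theta y}\le(2\gamma+1/\theta)\,y\,(e^{\theta y}-1)\qquad(y\le2\gamma).
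$$

Apply this to each centered summand, take expectations, divide by its moment generating function, and sum.

(i) We have $g'(\theta)=\theta^{-2}\int_0^\theta u\Lambda''(u)\,du\ge0$. For $\theta\le1$, the first bound in (A.2) gives $g'\le1$. For $\theta\ge1$, the second gives $g'\le(2\gamma+1/\theta)g\le2g$.

(ii) Now let $\Lambda$ belong to $\tilde W$. Put $y=x-3\alpha$ and $\theta_*=\alpha^{-4}$. At $\theta=0$, (A.1) gives $\mathbf E\tilde W\ge\mathbf EW-\alpha$.

If $\theta\le\Theta$ and $\Lambda'(\theta)\le y$, then $c_{\tilde W}(\theta)\le y$ by convexity. The minimum in (A.1) must then be its first entry, so

$$
c_W(\theta)\le c_{\tilde W}(\theta)+\alpha\le x-2\alpha. \tag{A.3}
$$

By continuity of $\Lambda'$, one of the following cases occurs.

*Case 1: $\Lambda'(\Theta)<y$.* By (A.3) and Markov's inequality, $\Pr\{W>x\}\le e^{-2\alpha\Theta}\le\epsilon_1$. The claim follows.

*Case 2: $\Lambda'(\theta)=y$ for some $\theta\in[\theta_*,\Theta]$.* Here $\Lambda'(\theta)-\Lambda'(0)\le R$, so (A.2) gives $\Lambda''(\theta)\le(2\gamma+\alpha^4)R\le\alpha^2/2$. Under the tilted law, $|\tilde W-y|<\alpha$ with probability at least $1/2$. Undoing the tilt and using (A.3),

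$$
\Pr\{\tilde W>x-4\alpha\}\ge\tfrac12e^{\Lambda(\theta)-\theta(x-2\alpha)}
\ge\tfrac12e^{\alpha\theta}e^{\theta(c_W(\theta)-x)}\ge\Pr\{W>x\}.
$$

*Case 3: $\Lambda'(\theta_*)>y$.* By (A.2), $\Lambda''\le2$ on $[0,2\theta_*]$. Under the tilt $\theta_*$, Cantelli's inequality gives the event $\{\tilde W>x-4\alpha\}$ probability at least $\alpha^2/3$. By the Cauchy–Schwarz inequality,

$$
\Pr\{\tilde W>x-4\alpha\}\ge\frac{\alpha^4}9e^{2\Lambda(\theta_*)-\Lambda(2\theta_*)}\ge p_0:=\frac{\alpha^4}9\exp(-2\alpha^{-8}). \tag{A.4}
$$

An additive comparison is therefore enough in this case. Let $\phi$ be the distribution function of $x-U_1-U_2-U_3$, where the $U_i$ are independent and uniform on $[0,\alpha]$. Then

$$
\mathbf 1_{(x,\infty)}\le\phi\le\mathbf 1_{(x-3\alpha,\infty)},\qquad|\phi''|\le\alpha^{-2},
$$

and $\phi''$ is Lipschitz with constant $2\alpha^{-3}$.

Replace the summands one at a time by normal variables with the same means and variances. Each summand and each replacement has third absolute central moment at most $2\gamma$ times its variance. By Taylor's theorem, this changes each of $\mathbf E\phi(W)$ and $\mathbf E\phi(\tilde W+\alpha)$ by at most $2\gamma\alpha^{-3}$. Changing the variance of a normal variable by at most $\gamma$ changes its $\phi$-expectation by at most $\gamma\alpha^{-2}/2$.

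Since $\phi$ is nondecreasing and $\mathbf E\tilde W+\alpha\ge\mathbf EW$, we obtain

$$
\Pr\{W>x\}\le\mathbf E\phi(\tilde W+\alpha)+5\gamma\alpha^{-3}\le\Pr\{\tilde W>x-4\alpha\}+\alpha p_0,
$$

where the last step uses the definition of $\gamma$. By (A.4), the right side is at most $(1+\alpha)\Pr\{\tilde W>x-4\alpha\}$. $\square$
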